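# Optimal Sample Complexity of Nested Logit Estimation under Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham and Mai (2026) maximize the nested-logit likelihood with a global certificate. They show that order $(p+L)\varepsilon^{-2}\log(1/\varepsilon)$ observations then give population log-likelihood error $\varepsilon$, where $p$ counts utility coefficients and $L$ counts free nest dissimilarities. We determine how far this bound can be improved. Assume a compact convex coefficient domain, dissimilarities bounded away from zero, and bounded likelihood ratios. Let $w$ be the width of the dissimilarity intervals and $\Delta$ the Kullback–Leibler misfit of the best nested-logit model. At constant confidence, for $\Delta\le1$ and $\varepsilon$ below a constant times $w^2$, the worst-case sample complexity is of order
$$\frac{p+L}{\varepsilon}+\frac{w^2\Delta L}{\varepsilon^2}.$$
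No logarithmic factor is lost. The lower bound holds for every estimator that returns a nested-logit model, and certified maximum likelihood attains it. Thus the rate $\varepsilon^{-2}$ cannot be avoided, even with one coefficient and one free nest, but its multiplier involves only the nests and vanishes under correct specification. If all menus are pairs, the factor $L$ in the second term becomes $\min\{p,L\}$, and this is again optimal.

## 1. Introduction

A fitted choice model is used on customers who were not in the sample. Its value for assortment or pricing therefore depends on its population fit, whereas an estimation algorithm sees only the sample likelihood. For multinomial logit (MNL), concavity links the two closely. With bounded utilities, $N$ observations give an error of order $p/N$, whether or not the model is correct.

Nested logit (NL) loses this concavity when the dissimilarities, or scales, are estimated. Pham and Mai (2026) address the computational consequence by branching on the $L$ free scales and optimizing the $p$ coefficients by convex programming. Their statistical guarantee makes no such distinction. Their Proposition 5 asks for
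$$N\gtrsim\frac{(p+L)\log(1/\varepsilon)+\log(1/\alpha)}{\varepsilon^2}$$
observations to reach error $\varepsilon$ with probability $1-\alpha$, up to regularity constants. They accordingly advise against solving far below a tolerance of order $N^{-1/2}$.

Two questions remain. Is the slow rate $\varepsilon^{-2}$ real, or could another estimator recover the MNL rate? If it is real, which parameters cause it?

Our central result answers both. Suppose the coefficient domain is compact and convex, scales are bounded away from zero, and likelihood ratios are bounded. For $\Delta\le 1$, $\alpha\le1/8$, and $\varepsilon$ below a constant times $w^2$, the worst-case sample complexity of returning an NL model is of order
$$\frac{p+L+\log(1/\alpha)}{\varepsilon}+\frac{w^2\Delta\,\bigl(m+\log(1/\alpha)\bigr)}{\varepsilon^2}.\tag{1}$$
Here $m=L$ if menus may contain three or more alternatives, and $m=\min\{p,L\}$ if they contain at most two. The constants depend only on the likelihood-ratio bound and the lower limit on the scales.

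The mechanism is that the inversion formula for NL probabilities is linear in coefficients and scales jointly. This linearity shows that two nearly optimal models can predict differently only if their scales differ and the model is misspecified. Such near-ties do occur, and deciding between them is what requires $\varepsilon^{-2}$ observations. The contributions are:

- *A lower bound for all estimators with values in the model.* Every term of (1) is necessary. The examples have nests of size two, menus of size at most three, and all model probabilities at least $1/4$ (Section 6).
- *A matching guarantee for certified estimation.* Any estimate certified to tolerance $\varepsilon/4$ attains (1). The estimator need not know $\Delta$, and menus may be arbitrarily large (Section 5).
- *A description of the near-optimal models.* Up to their optimality error, their predictions are determined by their scales, with Lipschitz constant of order $\sqrt\Delta$ (Section 4).

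Section 2 discusses earlier work and Section 3 states the assumptions. Sections 4–6 give the results, and Section 7 concludes. Complete proofs are in the appendix.

## 2. Related Literature

**Nested-logit estimation.** Daganzo and Kusnic (1993) prove concavity for fixed scales. Pham, Mai, and Hoang (2025) give a conic formulation of that problem, and Pham and Mai (2026) extend it to certified joint estimation. The last paper is the closest to ours; we know of no sharper finite-sample bound for joint NL estimation, and of no lower bound on its excess log-likelihood. Classical asymptotics (White 1982) give error of order $1/N$ at a fixed population with a unique regular optimum, but are not uniform near ties. Yu, Ma, and Zhao (2026) study the different problem of identifying the nests. We use the inversion formula of Berry (1994), in a difference form related to incremental logit (Koppelman 1983).

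**Convexity and learning rates.** Convex classes with exp-concave losses admit fast rates (Mehta 2017). Even for logistic regression, the constants must depend on the utility range (Hazan, Koren, and Levy 2014). The idea that ties in a nonconvex class force slow rates goes back to Lee, Bartlett, and Williamson (1998). Marsden, Duchi, and Valiant (2021) prove square-root lower bounds that scale with the amount of misspecification, and Rakhlin, Sridharan, and Tsybakov (2017) study minimax regret at a prescribed approximation error. Our lower bound follows this line. Its new part is the construction of $m$ independent ties inside the NL family, on every scale interval.

**Unions of convex models.** El Hanchi, Maddison, and Erdogdu (2024) analyze least squares over unions of linear classes. They show that the error is eventually governed by the set of optimal classes. For NL, applying fixed-scale results on a grid suggests a separation between $p$ and $L$ up to logarithms. That argument does not supply the factor $w^2\Delta$ or the pairwise case. We obtain these from the structure of NL, together with standard localization (Koltchinskii 2006).

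## 3. The Nested-Logit Model and Excess Log-Likelihood

A context $x$ consists of a finite menu $S$ and attribute vectors $a_j\in\mathbb R^p$ for $j\in S$. The alternatives are partitioned into known nests. For $\theta=(\beta,\lambda)$ and an available alternative $j$ in nest $l$, put
$$W_l=\sum_{k\in S,\ k\text{ in nest }l}e^{\beta^\top a_k/\lambda_l},\qquad P_\theta(j\mid l)=\frac{e^{\beta^\top a_j/\lambda_l}}{W_l},\qquad P_\theta(l)=\frac{W_l^{\lambda_l}}{\sum_rW_r^{\lambda_r}}.$$
The choice probability is $P_\theta(j)=P_\theta(l)P_\theta(j\mid l)$. Dependence on $x$ is suppressed, and only nests that meet $S$ are counted.

The domain is $\Theta=\mathcal B\times\mathcal D$. The set $\mathcal B\subset\mathbb R^p$ is compact and convex. The box $\mathcal D$ contains the $L$ free scales, and its longest side has length $w$. Other scales are fixed. All scales lie in $[\lambda_\circ,1]$, where $\lambda_\circ>0$.

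Observations $X_n=(x_n,j_n)$, $n=1,\dots,N$, are i.i.d. The true choice probabilities $P^*(j)$ need not be nested logit.

**Assumption 1 (Bounded likelihood ratios).** There is $\Gamma\ge2$ such that, for almost every $x$, all $j\in S$, and all $\theta,\phi\in\Theta$,
$$P_\theta(j)\le\Gamma P_\phi(j)\qquad\text{and}\qquad P^*(j)\le\Gamma P_\theta(j).$$

The assumption holds when all model probabilities are at least $1/\Gamma$. A lower bound of this kind is among the sufficient conditions listed by Pham and Mai. Assumption 1 also allows large menus with small probabilities. Throughout, $C$, $c$, and the constants in $\asymp$ are positive, depend only on $\Gamma$ and $\lambda_\circ$, and may change between occurrences.

Define the risk, the misfit, and the excess log-likelihood loss by
$$R(\theta)=\mathbb E\,\mathrm{KL}(P^*\|P_\theta),\qquad \Delta=\min_\Theta R,\qquad \mathcal E(\theta)=R(\theta)-\Delta.$$
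The minimum is attained, since $R$ is continuous by dominated convergence. Fix a minimizer $\theta_0=(\beta^0,\lambda^0)$ and write $P_0=P_{\theta_0}$. The quantity $\mathcal E$ is the population error bounded by Pham and Mai. Its sample counterpart is
$$\widehat{\mathcal E}(\theta)=\max_\Theta\widehat Q_N-\widehat Q_N(\theta),\qquad \widehat Q_N(\theta)=\frac1N\sum_{n}\log P_\theta(j_n\mid x_n).$$
A certificate with tolerance $\tau$ asserts that $\widehat{\mathcal E}(\theta)\le\tau$.

We compare predictions through the pseudometric
$$d(\theta,\phi)^2=\mathbb E\sum_{j\in S}P_0(j)\,g_{\theta\phi}(j)^2,\qquad g_{\theta\phi}(j)=\log\frac{P_\theta(j)}{P_\phi(j)}.$$
Finally, set $m=\min\{p,L\}$ if every menu has at most two alternatives, and $m=L$ otherwise.

## 4. The Geometry of Near-Optimal Models

For a strongly concave likelihood, two nearly optimal models make nearly the same predictions. The next result measures how far NL departs from this property.

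**Proposition 1 (Only misfit and scale differences separate good models).** *Under Assumption 1, all $\theta=(\beta,\lambda)$ and $\theta'=(\beta',\lambda')$ in $\Theta$ satisfy*
$$d(\theta,\theta')^2\le C\Bigl[\mathcal E(\theta)+\mathcal E(\theta')+\Delta\,\|\lambda-\lambda'\|_\infty^2\Bigr].$$

**Proof idea and implications.** We compare both models with their parameter midpoint. The inversion formula expresses the failure of midpoint concavity exactly. There is one adverse term, a scale difference times a within-nest log-ratio. Under correct specification it is of third order, and otherwise it is controlled by $\sqrt\Delta$. The bound does not involve $\beta-\beta'$, and it remains valid when parameters are unidentified or lie on the boundary.

**Proposition 2 (Covering the near-optimal set).** *Under Assumption 1, let $\gamma>0$ and $\delta\in(0,1]$. The set $\Theta_\gamma=\{\theta:\mathcal E(\theta)\le\gamma\}$ is covered by at most $(C/\delta)^{2m}$ sets, each of $d$-diameter at most*
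$$C\bigl(\sqrt\gamma+\delta w\sqrt\Delta\bigr).$$

**Proof idea and implications.** For $m=L$, subdivide the scale box and apply Proposition 1. For pairwise menus, we can instead subdivide the coefficients and average the reciprocal scales with suitable weights. In both cases the near-optimal set has metric dimension $O(m)$ at distances above $\sqrt\gamma$. The full dimension $p+L$ appears only below that distance.

## 5. Sample Efficiency of Certified Estimation

For $t\ge1$, define
$$\psi(t)=\frac{p+L+t}{N}+w\sqrt{\frac{\Delta\,(m+t)}{N}}.$$

**Theorem 1 (Sample and population gaps agree).** *Under Assumption 1, there is a constant $C_0=C_0(\Gamma,\lambda_\circ)$ such that, with probability at least $1-e^{-t}$,*
$$\bigl|\widehat{\mathcal E}(\theta)-\mathcal E(\theta)\bigr|\le\tfrac12\mathcal E(\theta)+C_0\psi(t)\qquad\text{for all }\theta\in\Theta.$$
*In particular, every estimate certified to tolerance $\tau$ has $\mathcal E\le2\tau+2C_0\psi(t)$.*

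**Proof idea and implications.** We chain through the covers of Proposition 2 down to radius $\sqrt\gamma$, which produces the square-root term. Within each remaining ball, the inversion formula gives a local entropy bound free of logarithms. This produces the term $(p+L+t)/N$. At constant confidence, misspecification affects the order of the bound only when $w^2\Delta m$ exceeds $(p+L)^2/N$.

**Corollary 1 (Choosing the tolerance).** *On the event of Theorem 1, every $\tau\ge4C_0\psi(t)$ satisfies*
$$\{\mathcal E\le\tau/2\}\subseteq\{\widehat{\mathcal E}\le\tau\}\subseteq\{\mathcal E\le5\tau/2\}.$$

Both inclusions follow by substitution in Theorem 1. They show that tightening the certificate keeps improving the population guarantee until $\tau$ reaches the order of $\psi$. For a correctly specified model of fixed dimension, tolerance $1/N$ guarantees error $O(1/N)$. Tolerance $N^{-1/2}$, for large $N$, accepts every model with error up to half that tolerance.

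## 6. Matching Lower Bounds

Fix $p,L\ge1$ and an interval $[\underline\lambda,\overline\lambda]\subseteq[\lambda_\circ,1]$ of width $w>0$. Take $L$ nests with two alternatives each and an outside option in a singleton nest. Let
$$\Theta=[-1,1]^p\times[\underline\lambda,\overline\lambda]^L.$$
For $K\in\{2,3\}$, let $\mathcal P_K(\Delta)$ consist of the populations with:

- menus of size at most $K$ and attributes in $[-1,1]^p$;
- all model probabilities at least $1/4$, throughout $\Theta$;
- misfit at most $\Delta$.

These populations satisfy Assumption 1 with $\Gamma=4$. Put $m=\min\{p,L\}$ for $K=2$ and $m=L$ for $K=3$.

Let $N^\star$ be the least sample size at which some estimator with values in $\Theta$ achieves $\mathcal E\le\varepsilon$ with probability at least $1-\alpha$ for every population in $\mathcal P_K(\Delta)$. The estimator may be randomized, may use unlimited computation, and may know the distribution of contexts.

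**Theorem 2 (Minimax lower bound).** *There is $c=c(\lambda_\circ)>0$ such that, for $0\le\Delta\le1$, $0<\alpha\le1/8$, and $0<\varepsilon\le cw^2$,*
$$N^\star\ge c\left[\frac{p+L+\log(1/\alpha)}{\varepsilon}+\frac{w^2\Delta\,\bigl(m+\log(1/\alpha)\bigr)}{\varepsilon^2}\right].$$

**Proof idea and implications.** The three-alternative example gives conflicting evidence about one nest. Customers discriminate sharply between its two products when only those are offered, which favors a small scale. They also choose the nest over an outside option, which favors a large scale. The combined likelihood is convex after a change of variable, so the two ends of the scale interval compete and intermediate values are no better.

We balance the two ends and then perturb one choice probability by $\pm h$. A wrong decision costs order $hw$, while detecting the sign takes order $h^{-2}$ observations. All $L$ nests can carry such a tie while sharing a single coefficient. For pairs, we use one coefficient per tie and make its sign ambiguous. The coefficient bounds are inactive in that example.

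**Corollary 2 (Optimal sample complexity).** *Under the conditions of Theorem 2, $N^\star$ is of the order (1). Any maximum-likelihood estimate certified to tolerance $\varepsilon/4$ attains this order.*

This follows from Theorem 2 and from Theorem 1 with $t=\log(1/\alpha)$. In particular, the exponent 2 in the bound of Pham and Mai cannot be lowered, even for $p=L=1$. Their multiplier $(p+L)\log(1/\varepsilon)$ can be replaced by $w^2\Delta m$, at the price of an additive $(p+L)/\varepsilon$, and it cannot be reduced further.

## 7. Conclusion

Under bounded likelihood ratios, the statistical cost of nested logit separates in the same way as its computational cost. Utility coefficients are learned at the MNL rate. The slow rate comes from choosing between scales that fit a misspecified population almost equally well. Certified maximum likelihood is optimal for this task up to constants.

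The results have three limits. We have not optimized the dependence on $\Gamma$ and $\lambda_\circ$, so the earlier bound may be smaller when $\Gamma$ is large or $\lambda_\circ$ is small. The lower bound is a worst case over designs and populations, and the hard population depends on $\varepsilon$. It also applies only to estimators that return one NL model; mixtures can escape slow rates in related settings (Vijaykumar 2021). Sharp rates for nests selected from the data remain to be determined.

---

# Appendix: Proofs

## Appendix Outline

Part A proves Propositions 1 and 2. Part B proves Theorem 1. Part C constructs the examples for Theorem 2.

## A. Geometry of the Likelihood

**Comparison of divergences.** Assumption 1 gives
$$\mathbb E\,g_{\theta\phi}(j)^2\le\Gamma d(\theta,\phi)^2,\qquad \mathbb E\,\mathrm{KL}(P_\theta\|P_\phi)\asymp d(\theta,\phi)^2,\tag{2}$$
$$\mathbb E\,\chi^2(P^*\|P_\theta)\le2\Gamma R(\theta),\qquad d(\theta,\phi)^2\le C\bigl(R(\theta)+R(\phi)\bigr).\tag{3}$$
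The first bound uses $P^*\le\Gamma P_0$. For the second, write $\mathrm{KL}(P_\theta\|P_\phi)=\sum_jP_\theta(j)(e^{-g}-1+g)$ with $g=g_{\theta\phi}(j)$ and $|g|\le\log\Gamma$. The third follows from $u\log u-u+1\ge(u-1)^2/(2\Gamma)$ on $[0,\Gamma]$. The fourth follows from the third, the bound $|g_{\theta\phi}|\le\Gamma|P_\theta-P_\phi|/P_0$, and the triangle inequality through $P^*$.

**The inversion identity.** For $j$ in nest $l$, split $g_{\theta\phi}=g^{\rm c}_{\theta\phi}+g^{\rm n}_{\theta\phi}$ into its conditional and nest parts:
$$g^{\rm c}_{\theta\phi}(j)=\log\frac{P_\theta(j\mid l)}{P_\phi(j\mid l)},\qquad g^{\rm n}_{\theta\phi}(j)=\log\frac{P_\theta(l)}{P_\phi(l)}.$$
We regard a vector indexed by nests, such as $\lambda$, as a function on $S$ that is constant on each nest. The definition of the model gives Berry's formula
$$\beta^\top a_j=\lambda_l\log P_\theta(j\mid l)+\log P_\theta(l)+\text{const},$$
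where the constant does not depend on $j$. For $(h,\nu)\in\mathbb R^{p+L}$, with $\nu_l=0$ on fixed nests, define the linear map
$$A_\phi(h,\nu)(j)=h^\top a_j-\nu_l\log P_\phi(j\mid l).$$
Subtracting the formulas for $\theta=(\beta,\lambda)$ and $\phi$ yields
$$A_\phi(\theta-\phi)=\lambda\,g^{\rm c}_{\theta\phi}+g^{\rm n}_{\theta\phi}+\text{const}.\tag{4}$$

Call a probability vector $\omega$ on $S$ *admissible* if $\omega\ge P_0/3$ and $\omega(\cdot\mid l)\ge P_0(\cdot\mid l)/2$ for every nest. In particular, $P_0$ is admissible. Write $\|\cdot\|_\omega$ for the $L_2(\omega)$ norm and $\mathrm{sd}_\omega$ for the standard deviation.

**Lemma 1.** *For admissible $\omega$ and $g=g_{\theta\phi}$,*
$$\|g^{\rm c}\|_\omega\le C\|g\|_\omega,\qquad \|g\|_\omega\asymp\mathrm{sd}_\omega(g)\asymp\mathrm{sd}_\omega\bigl(A_\phi(\theta-\phi)\bigr).$$

*Proof.* For $s\in[0,1]$, let $\pi_s$ be the probability vector proportional to $P_\phi e^{sg}$. Put
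$$q=\int_0^1\pi_s\,ds,\qquad q_l=\int_0^1\pi_s(\cdot\mid l)\,ds.$$
Assumption 1 gives $q\le C\omega$ and $q_l\le C\omega(\cdot\mid l)$.

Integrate the derivative of $\log\sum_jP_\phi(j)e^{sg(j)}$ from $0$ to $1$. This shows that $g$ has mean zero under $q$. The same calculation within a nest shows that $g^{\rm n}=Mg$, where $M$ replaces a function on nest $l$ by its $q_l$-average. By Jensen's inequality, $\|Mf\|_\omega\le C\|f\|_\omega$ for all $f$. This proves the first claim.

Since the $q$-mean of $g$ vanishes and $q\le C\omega$, the $\omega$-mean of $g$ is at most $C\,\mathrm{sd}_\omega(g)$ in absolute value. Hence $\|g\|_\omega\asymp\mathrm{sd}_\omega(g)$.

Finally, the operator $T=M+\lambda(I-M)$ has inverse $M+\lambda^{-1}(I-M)$. Both have norm at most $C$ and fix constant functions, so $\mathrm{sd}_\omega(Tg)\asymp\mathrm{sd}_\omega(g)$. By (4), $A_\phi(\theta-\phi)=Tg+\text{const}$. ∎

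**Proof of Proposition 1.** Let $\phi=(\theta+\theta')/2\in\Theta$, and put
$$g=g_{\theta\phi},\qquad g'=g_{\theta'\phi},\qquad \delta=\|\lambda-\lambda'\|_\infty,\qquad D=d(\theta,\phi)+d(\theta',\phi).$$
By linearity, $A_\phi(\theta-\phi)+A_\phi(\theta'-\phi)=0$. Thus (4) gives
$$k+g^{\rm n}+g'^{\rm n}=-\kappa,\qquad\text{where }k=\lambda g^{\rm c}+\lambda'g'^{\rm c},\tag{5}$$
and $\kappa$ depends only on the context. Averaging (5) under $P_\phi$ and using the chain rule for KL divergence gives
$$\kappa\ge\lambda_\circ\bigl[\mathrm{KL}(P_\phi\|P_\theta)+\mathrm{KL}(P_\phi\|P_{\theta'})\bigr].$$
Therefore $\mathbb E\kappa\ge cD^2$ by (2).

Equation (5) also shows that $k$ is constant on each nest. Its average under $P_\phi(\cdot\mid l)$ is a nonpositive combination of two KL divergences, so $k\le0$. With $\zeta=1-\lambda'/\lambda$, rearranging (5) gives
$$g+g'=-\kappa+(\lambda^{-1}-1)k+\zeta g'^{\rm c}\le-\kappa+\zeta g'^{\rm c}.\tag{6}$$

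We bound the mean of the last term, using $|\zeta|\le\delta/\lambda_\circ$. Under $P_{\theta'}$, its mean is
$$\sum_lP_{\theta'}(l)\,\zeta_l\,\mathrm{KL}\bigl(P_{\theta'}(\cdot\mid l)\,\|\,P_\phi(\cdot\mid l)\bigr)\le\frac{\delta}{\lambda_\circ}\mathrm{KL}(P_{\theta'}\|P_\phi).$$
By Cauchy–Schwarz and Lemma 1, replacing $P_{\theta'}$ by $P^*$ changes this mean by at most $C\delta\,\chi^2(P^*\|P_{\theta'})^{1/2}\|g'\|_{P_0}$.

The population mean of $g+g'$ is $2R(\phi)-R(\theta)-R(\theta')$, which is at least $-\mathcal E(\theta)-\mathcal E(\theta')$. Taking expectations in (6) and using (2) and (3), we obtain
$$cD^2\le\mathcal E(\theta)+\mathcal E(\theta')+C\delta D^2+C\delta D\sqrt{\Delta+\mathcal E(\theta')}.$$
If $\delta$ is below a small constant, absorb $C\delta D^2$ on the left and solve for $D$. The claim follows because $d(\theta,\theta')\le D$. If $\delta$ is above that constant, the claim follows directly from the last bound in (3). ∎

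**Proof of Proposition 2.** Divide $\mathcal D$ into $\lceil1/\delta\rceil^L$ boxes with sides at most $\delta w$. Proposition 1 then proves the result with $L$ in place of $m$. It remains to obtain $(C/\delta)^{2p}$ sets when menus have at most two alternatives.

*Notation for pairs.* Singleton menus contribute nothing. For a pair, put $a=a_1-a_2$. Let $l=l(x)$ be the common nest of the two alternatives, or a dummy index with scale 1 if their nests differ. Write
$$y=\beta^\top a,\qquad \rho_l=1/\lambda_l,\qquad z=\rho_ly,$$
so that $z$ is the log-odds of alternative 1. Quantities for $\theta'$ and $\theta_0$ carry a prime or the subscript 0. Let $\|f\|^2=\mathbb E[P_0(1)P_0(2)f^2]$. Lemma 1 gives $d(\theta,\theta')\asymp\|z-z'\|$.

Put $r=\sqrt\gamma+w\sqrt\Delta$. By Proposition 1, $\|z-z_0\|\le Cr$ on $\Theta_\gamma$. In particular, one set suffices unless $\delta$ is below a small constant, which we now assume.

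*The cover.* Every $\theta\in\Theta_\gamma$ satisfies
$$y=(\lambda_l/\lambda_l^0)\,y_0+\lambda_l(z-z_0).\tag{7}$$
Let $\mathcal C$ be the convex hull of the vectors $\pm\beta$ for $(\beta,\lambda)\in\Theta_\gamma$. By (7), each $h\in\mathcal C$ has a representation $h^\top a=\tilde s_ly_0+\tilde\epsilon$, with constants $|\tilde s_l|\le1/\lambda_\circ$ and $\|\tilde\epsilon\|\le Cr$. By the volume bound, the compact symmetric convex set $\mathcal C$ is covered by $(3/\delta)^p$ translates of $\delta\mathcal C$.

Take $\theta,\theta'\in\Theta_\gamma$ whose coefficients lie in the same translate. Then $\beta'-\beta\in2\delta\mathcal C$. Represent this difference as above and eliminate $y_0$ using (7). The result is
$$y'=(1+s_l)y+\epsilon,\qquad |s_l|\le C\delta<1,\qquad\|\epsilon\|\le C\delta r.$$

*The diameter.* Define $\phi$ by
$$\beta^\phi=\frac{\beta+\beta'}2,\qquad \rho_l^\phi=\frac{\rho_l+(1+s_l)\rho_l'}{2+s_l}.$$
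Each $\rho_l^\phi$ lies between $\rho_l$ and $\rho_l'$, so $\phi\in\Theta$. Direct substitution gives
$$\xi:=\frac{z+z'}2-z_\phi=\frac12(\rho_l'-\rho_l^\phi)\,\epsilon,\qquad\text{so}\qquad\|\xi\|\le Cw\delta r.$$
For binary choices,
$$R(\theta)-R(\phi)=\mathbb E\bigl[\mathrm{KL}(P_\phi\|P_\theta)+(P_\phi(1)-P^*(1))(z-z_\phi)\bigr].$$
Add the same identity for $\theta'$, and apply (2), (3), and Cauchy–Schwarz. This yields
$$c\,d(\theta,\theta')^2\le2\gamma-2\mathcal E(\phi)+C\|\xi\|\sqrt{\Delta+\mathcal E(\phi)}\le2\gamma+C\|\xi\|\sqrt\Delta+C\|\xi\|^2.$$
The right side is at most $C(\gamma+\delta w^2\Delta)$. Replacing $\delta$ by $\delta^2$ completes the proof. ∎

## B. Uniform Deviations

Write $\mathbb P_N$ and $\mathbb P$ for the sample and population means. We use two standard bounds for separable function classes (Bousquet 2002; Boucheron, Lugosi, and Massart 2013, Chapters 11–13). All our classes are separable because they are continuous in $\theta$. Let $Y=\sup_f|(\mathbb P_N-\mathbb P)f|$.

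- *Symmetrization and Dudley's bound.* Suppose a class contains 0, has $L_2(\mathbb P_N)$ radius at most $\hat r$, and has a $\delta\hat r$-cover of size $(C/\delta)^k$ for every $\delta\in(0,1]$. Then $\mathbb EY\le C\sqrt{k/N}\,\mathbb E\hat r$.
- *Talagrand's inequality.* Suppose $|f|\le B$ and $\mathbb Pf^2\le v^2$ throughout the class. With probability at least $1-e^{-s}$, we have $Y\le2\mathbb EY+C(v\sqrt{s/N}+Bs/N)$.

**Lemma 2.** *Fix $\phi\in\Theta$, $r>0$, and $s\ge1$, and put $u=(p+L+s)/N$. With probability at least $1-e^{-s}$,*
$$\sup_{\theta:\,d(\theta,\phi)\le r}\bigl|(\mathbb P_N-\mathbb P)g_{\theta\phi}\bigr|\le C\bigl(r\sqrt u+u\bigr).$$

*Proof.* For an observation $X=(x,j)$ with $j$ in nest $l$, let $\omega_X$ be the equal mixture of the point mass at $j$, the vector $P_0(\cdot\mid l)$, and $P_0$. This vector is admissible, and $\mathbb E[\omega_X\mid x]\le\Gamma P_0$. Define a pseudometric on $\Theta$ and a seminorm on $\mathbb R^{p+L}$ by
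$$d_N(\theta,\theta')^2=\mathbb P_N\|g_{\theta\theta'}\|_{\omega_X}^2,\qquad |v|_N^2=\mathbb P_N\,\mathrm{sd}_{\omega_X}(A_\phi v)^2.$$
Let $\hat r$ be the supremum of $d_N(\theta,\phi)$ over the ball $d(\theta,\phi)\le r$. By Lemma 1, $|\theta-\phi|_N\le C\hat r$ on this ball.

The definition of $A$ gives
$$A_{\theta'}(\theta-\theta')=A_\phi(\theta-\theta')-(\lambda-\lambda')\,g^{\rm c}_{\theta'\phi}.$$
Applying Lemma 1 again, any two points of the ball satisfy
$$d_N(\theta,\theta')\le C\bigl(|\theta-\theta'|_N+\hat r\,\|\lambda-\lambda'\|_\infty\bigr).$$
Cover the seminorm ball and the scale box separately, and intersect the covers. This gives a $\delta\hat r$-cover in $d_N$ of size $(C/\delta)^{p+2L}$.

Consider the two classes $g_{\theta\phi}$ and $f_\theta(X)=\|g_{\theta\phi}\|_{\omega_X}^2$, indexed by the ball. Both vanish at $\theta=\phi$. Both have $L_2(\mathbb P_N)$ increments at most $Cd_N$; for $f_\theta$ this uses $|g_{\theta\phi}|\le\log\Gamma$. Dudley's bound therefore gives $\mathbb EY\le C\sqrt{(p+L)/N}\,\mathbb E\hat r$ for each class.

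Since $\hat r^2=\sup_\theta\mathbb P_Nf_\theta$ and $\mathbb Pf_\theta\le\Gamma r^2$, the second class yields
$$(\mathbb E\hat r)^2\le\Gamma r^2+C\sqrt{(p+L)/N}\;\mathbb E\hat r.$$
Hence $\mathbb E\hat r\le C(r+\sqrt{(p+L)/N})$. Insert this in the bound for the first class, and apply Talagrand's inequality with (2). ∎

**Proof of Theorem 1.** Put $b=w\sqrt\Delta$ and $Z(\theta)=(\mathbb P_N-\mathbb P)g_{\theta\theta_0}$. Then
$$\widehat Q_N(\theta_0)-\widehat Q_N(\theta)=\mathcal E(\theta)-Z(\theta).\tag{8}$$

*Step 1: one level set.* Fix $s\ge1$ and $\gamma\ge\psi(s)$. We claim that, with probability at least $1-2e^{-s}$,
$$\sup_{\Theta_\gamma}|Z|\le C_1\sqrt{\gamma\,\psi(s)}.\tag{9}$$

By Propositions 1 and 2, there are deterministic sets $G_k\subseteq\Theta_\gamma$ with $G_0=\{\theta_0\}$ and $\log|G_k|\le Cmk$, such that every point of $\Theta_\gamma$ is within distance $C(\sqrt\gamma+2^{-k}b)$ of $G_k$. Let $k^*$ be the least $k\ge0$ with $2^{-k}b\le\sqrt\gamma$.

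For $1\le k\le k^*$, we have $\sqrt{(m+s)/N}\le\sqrt\gamma<2^{1-k}b$. Consequently
$$\frac{mk+s}{N}\le k\,2^{1-k}\,b\sqrt{\frac{m+s}{N}}.\tag{10}$$
Link each point of $G_k$ to a point of $G_{k-1}$ at distance at most $C2^{-k}b$. Use Bernstein's inequality, (2), and a union bound. Outside an event of probability $e^{-s-k}$, the change in $Z$ along every such link is at most
$$C\left(2^{-k}b\sqrt{\frac{mk+s}{N}}+\frac{mk+s}{N}\right)\le Ck2^{-k}\,b\sqrt{\frac{m+s}{N}}.$$
Summing over $k$ gives $\max_{G_{k^*}}|Z|\le C\psi(s)$ with probability at least $1-e^{-s}$.

Now apply Lemma 2 at each point of $G_{k^*}$, with radius $C\sqrt\gamma$ and confidence parameter $s+\log|G_{k^*}|$. By (10), the corresponding value of $u$ is at most $C\psi(s)$. With probability at least $1-e^{-s}$, the value of $Z$ on each of these balls thus differs from its value at the center by at most $C\sqrt{\gamma\psi(s)}$. The balls cover $\Theta_\gamma$, which proves (9).

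*Step 2: all level sets.* Let $H=\max\{3,48C_1^2\}$. For $i\ge0$, put $\gamma_i=2^iH\psi(t)$ and $s_i=t+i+2$. Then
$$\psi(s_i)\le(i+3)\psi(t)\le3\gamma_i/H.$$
Thus (9) gives $\sup_{\Theta_{\gamma_i}}|Z|\le\gamma_i/4$ for all $i$, except with probability $2\sum_ie^{-s_i}\le e^{-t}$. Choosing the least $i$ with $\mathcal E(\theta)\le\gamma_i$, we obtain
$$|Z(\theta)|\le\tfrac12\mathcal E(\theta)+\tfrac14H\psi(t)\qquad\text{for all }\theta.$$
By (8), this also implies $0\le\max\widehat Q_N-\widehat Q_N(\theta_0)\le H\psi(t)/4$. Combining the two bounds with (8) proves the theorem with $C_0=H/2$. ∎

## C. The Hard Populations

Write $\sigma(z)=1/(1+e^{-z})$, and let $e_i$ be the $i$th unit vector. A *pair with difference $a$* is a two-alternative menu with attributes $a$ and $0$.

A *block* is a distribution of observations with two versions that share the same distribution of contexts. Given $k$ blocks and $q\in(0,1]$, we form $2^k$ populations by selecting a version of each block. With probability $q$, an observation comes from a uniformly chosen block. Otherwise it is a pair in different nests with zero attributes and equal choice probabilities, which every model fits exactly.

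**Lemma 3.** *Suppose that a fixed rule reads a version of each block from $\theta$, and that:*

1. *for every selection of versions, some $\theta$ maximizes all block log-likelihoods simultaneously;*
2. *the expected log-likelihood of a misread block is at least $G$ below its maximum;*
3. *the KL divergence between the two versions of a block, in either order, is at most $\kappa$.*

*If $qG\ge9\varepsilon$ and $\alpha\le1/8$, then achieving $\mathcal E\le\varepsilon$ with probability $1-\alpha$ on all $2^k$ populations requires*
$$N\ge\frac{k+\log(1/\alpha)}{5q\kappa}.$$

*Proof.* By conditions 1 and 2, an estimate with $\mathcal E\le\varepsilon$ misreads at most $k/9$ blocks. The expected fraction misread is therefore at most $1/9+1/8<1/4$.

Populations differing in one block have $N$-sample divergence at most $Nq\kappa/k$. By Assouad's lemma and Pinsker's inequality (Tsybakov 2009, Chapter 2), some population has expected fraction misread at least $\frac12\bigl(1-\sqrt{Nq\kappa/(2k)}\bigr)$. Hence $N\ge k/(2q\kappa)$.

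Two populations differing in every block have disjoint sets of successful estimates, and their $N$-sample divergence is at most $Nq\kappa$. The Bretagnolle–Huber inequality bounds the sum of the two testing errors below by $\frac12e^{-Nq\kappa}$. Thus $2\alpha\ge\frac12e^{-Nq\kappa}$, which gives $N\ge\log(1/\alpha)/(3q\kappa)$. Combining the two bounds proves the lemma. ∎

**Proof of Theorem 2.** It suffices to prove each term separately. In every pair below, model log-odds lie in $[-1,1]$, so model probabilities exceed $1/4$. On this range, the KL divergence is comparable to the squared difference of log-odds.

*Step 1: the terms of order $1/\varepsilon$.* We use correctly specified populations and $q=1$. Let $h=C\sqrt\varepsilon$ with $C$ large. The restriction on $\varepsilon$ ensures $h\le w$.

For $k=p$, block $i$ is a pair in different nests with difference $e_i$. Its versions have $\beta_i=\pm h$, and we read the sign of $\beta_i$.

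For $k=L$, block $l$ is the pair in nest $l$ with difference $\underline\lambda e_1$. Its versions have $\beta_1=1$ and log-odds $\underline\lambda/\lambda_l$ equal to $1$ or $1-h$. Both values are feasible because $h\le w$. We read the version by comparing the model's log-odds with $1-h/2$.

In both constructions $G\ge ch^2$ and $\kappa\le Ch^2$. Lemma 3 gives
$$N^\star\ge c\,\frac{p+L+\log(1/\alpha)}{\varepsilon}.$$

*Step 2: reduction of the remaining term.* Since $m\le L$, Step 1 already proves the theorem unless $\varepsilon\le c_1w^2\Delta$, where $c_1$ is any fixed small constant. Assume this inequality. For every $h\in(0,1/16]$, Steps 3 and 4 construct $m$ blocks with
$$G\ge chw,\qquad\kappa\le Ch^2.\tag{11}$$
Take $q=\Delta/2$. All model probabilities will be at least $1/4$, so the misfit is at most $q\log4\le\Delta$. Choose $h=C\varepsilon/(w\Delta)$, with $C$ large enough that $qG\ge9\varepsilon$. For small $c_1$ we have $h\le1/16$. Lemma 3 then gives
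$$N^\star\ge c\,\frac{w^2\Delta\,\bigl(m+\log(1/\alpha)\bigr)}{\varepsilon^2}.$$

*Step 3: $L$ blocks with menus of size at most three.* Block $l$ mixes two contexts, with weights $u$ and $1-u$ chosen below. Write $\lambda=\lambda_l$.

The first context is the pair in nest $l$ with difference $(\underline\lambda/2)e_1$. Its first alternative is chosen with probability $1-\eta$, where $\eta\in[1/16,3/16]$. At log-odds $z\in[-1/2,1/2]$, the expected log-likelihood is $\log\sigma(z)-\eta z$. Its derivative is $\sigma(-z)-\eta>1/8$. Hence $\beta_1=1$ is optimal for every $\lambda$ and every block, which verifies condition 1 of Lemma 3. At $\beta_1=1$, write
$$z(\lambda)=\frac{\underline\lambda}{2\lambda},\qquad f_\eta(\lambda)=\log\sigma(z(\lambda))-\eta z(\lambda).$$

The second context offers both alternatives of nest $l$ and the outside option, all with zero attributes. Customers choose each nest alternative with probability $1/2$. The model gives the nest probability $\sigma(\lambda\log2)\in(1/2,2/3]$, so all three model probabilities are at least $1/4$. Up to a constant, the expected log-likelihood is the increasing function
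$$s(\lambda)=\log\sigma(\lambda\log2).$$

We claim that $f_\eta$ is convex as a function of $s$. Indeed, $-f_\eta'=(z/\lambda)(\sigma(-z)-\eta)>0$. Since $z\sigma(z)\sigma(-z)\le1/8$,
$$\bigl(\log(-f_\eta')\bigr)'=-\frac2\lambda+\frac{z\,\sigma(z)\sigma(-z)}{\lambda(\sigma(-z)-\eta)}\le-\frac1\lambda\le-1.$$
On the other hand,
$$(\log s')'=-(\log2)\,\sigma(\lambda\log2)>-1.$$
Thus $-f_\eta'/s'$ is decreasing, which proves the claim. The block objective $F_\eta=uf_\eta+(1-u)s$ is therefore also convex in $s$.

Choose $u\in(0,1)$ so that $F_{1/8}(\underline\lambda)=F_{1/8}(\overline\lambda)$. Since $s'\ge(\log2)/3$ and $|f_\eta'|\le1/(4\lambda_\circ)$, we have $u\ge c$. The two versions use $\eta=1/8\pm h$, so $\kappa\le Ch^2$. Moreover,
$$F_{1/8\pm h}(\overline\lambda)-F_{1/8\pm h}(\underline\lambda)=\pm uh\bigl(z(\underline\lambda)-z(\overline\lambda)\bigr),$$
and this difference has magnitude at least $uhw/2$.

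Read the version according to which half of its range contains $s(\lambda_l)$. A convex function lies below its chord, so a misread block loses at least $uhw/4$. This proves (11).

*Step 4: $\min\{p,L\}$ blocks with pairs.* Block $l$ uses only $\beta_l$ and $\lambda_l$, so condition 1 holds. Put
$$y=\underline\lambda\beta_l,\qquad\rho=1/\lambda_l\in[\rho_1,\rho_2],\qquad W=\rho_2-\rho_1\ge w,\qquad b=\underline\lambda^2/8,$$
where $\rho_1=1/\overline\lambda$ and $\rho_2=1/\underline\lambda$.

The block has two equally likely pairs, each with difference $\underline\lambda e_l$. The first lies within nest $l$, and its first alternative is chosen with probability $1/2+b$. The second compares an alternative of nest $l$ with the outside option, and its first alternative is chosen with probability $1/2-b\nu$. Up to a constant, twice the expected log-likelihood is
$$\Phi_\nu(y,\rho)=b(\rho-\nu)y-\log\cosh(\rho y/2)-\log\cosh(y/2).$$

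Let $V_+(\nu)$ and $V_-(\nu)$ be the maxima of $\Phi_\nu$ over the feasible points with $y\ge0$ and $y\le0$, respectively. Both are nonnegative and convex in $\nu$, being maxima of affine functions. The function $V_+$ is nonincreasing with $V_+(\rho_2)=0$. The function $V_-$ is nondecreasing with $V_-(\rho_1)=0$. Hence they take a common value $V_0$ at some $\nu_0\in[\rho_1,\rho_2]$.

One endpoint $\rho$ satisfies $|\rho-\nu_0|\ge W/2$. At that endpoint, take the feasible value $y=\pm bW/\rho_2^2$ with the sign of $\rho-\nu_0$. Using $\log\cosh(z/2)\le z^2/8$, we get
$$V_0\ge\frac{b^2W^2}{4\rho_2^2}.$$
Convexity and monotonicity now give
$$V_+(\nu_0-h)\ge V_0+\frac{hV_0}{W},\qquad V_-(\nu_0-h)\le V_0.$$
The same inequalities hold at $\nu_0+h$ with $V_+$ and $V_-$ exchanged.

Use the versions $\nu=\nu_0\pm h$ and read the sign of $\beta_l$. A misread block loses at least $hV_0/(2W)\ge chw$. The true choice probabilities lie in $[1/4,3/4]$, and they differ between versions by at most $2bh$. Hence $\kappa\le Ch^2$, which proves (11) and the theorem.

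Finally, we check that the coefficient bounds are inactive in Step 4. The linear part of $\Phi_\nu$ has slope at most $b(W+h)\le\underline\lambda/8$ in absolute value. At $|y|=\underline\lambda$, the two $\log\cosh$ terms have combined slope at least $\tanh(\underline\lambda/2)>\underline\lambda/8$ in absolute value. Every maximizer therefore has $|\beta_l|<1$. ∎
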